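# The Number of Rounds in Finite Smoothing for High-Dimensional Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how long the inner loop of the finite smoothing algorithm (FSA) runs on random data. The loop fits a smoothed quantile regression, pins to zero every residual inside the smoothing band, and refits until no new residual enters. The existing guarantee is that it stops within $n$ rounds. We study ridge-penalized quantile regression with $n$ observations, $p=n^a$ Gaussian features and a fixed bandwidth, and find a phase transition at $p=n^2$. For $a>2$, apart from a discrete set of thresholds, the number of rounds converges to $\lceil\log_2\frac{a-1}{a-2}\rceil$. For $3/2<a<2$, it is $n/\sqrt p$ up to logarithmic factors, although the Gram matrix has condition number tending to one. In this regime the loop drives itself to a critical state, in which about $n^2/(pk)$ observations remain to be pinned after $k$ rounds.

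## 1. Introduction

Quantile regression is a standard tool for data with many features and few observations. Its check loss gives robustness, but the kink of that loss obstructs fast optimization. Smoothing the kink changes the estimator, which has motivated methods that smooth the loss and still recover the exact solution.

Finite smoothing was developed for $\ell_1$ estimation by Madsen & Nielsen (1993) and for quantile regression by Chen (2007). Tang, Zhang & Wang (2024) gave a high-dimensional version, FSA, with a distinctive inner loop. Observations whose residuals fall in the smoothing band become equality constraints, and the problem is solved again. Tang, Gu & Wang (2026) use the same loop for kernel quantile regression. Both papers prove termination by observing that the constraint set grows inside a finite sample. We ask how many rounds this takes.

Neighboring results do not answer the question. Lower bounds for active-set methods use constructed instances (Bach et al., 2025), and growing iteration counts have been studied for discretized obstacle problems (Papadopoulos & Hintermüller, 2026). For Gaussian data, Cui & Lu (2026) characterize two successive fits on one sample, and Celentano et al. (2025) develop state evolution for iterated optimization. Here we must follow polynomially many dependent fits, down to rounds that add only a few observations.

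This work gives matching upper and lower bounds, and to our knowledge they are the first for this loop. Pinning some residuals perturbs all the others, which pushes new ones into the band. We reduce this feedback to a system of Brownian particles in which the variance of each step equals the mass absorbed in the previous step, and we determine the lifetime of that system. Noise proportional to activity is the idea behind the model of Hébraud & Lequeux (1998). Convergence to a critical state is familiar from marginal stability in glasses (Müller & Wyart, 2015). We use no results from that literature.

Section 2 describes the loop and states the main results. Section 3 presents the Brownian system, and Section 4 discusses the scope. Proofs are in the appendix.

## 2. The Pinning Loop

### 2.1. Motivation

For $\tau\in(0,1)$ and $\delta>0$, the smoothed check loss of Tang et al. (2024) is
$$
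H_{\delta,\tau}(t)=\begin{cases}(\tau-1)t,&t<-\delta,\\ \frac{t^2}{4\delta}+(\tau-\frac12)t+\frac\delta4,&|t|\le\delta,\\ \tau t,&t>\delta.\end{cases}
$$
We take the ridge case of their penalty and omit the intercept. Starting from $S_0=\emptyset$, round $k$ computes
$$
\beta_k=\operatorname*{argmin}_{\beta\in\mathbb R^p}\ \frac1n\sum_{i=1}^nH_{\delta,\tau}(y_i-x_i^\top\beta)+\frac{\lambda_2}2\|\beta\|^2
\quad\text{subject to } y_i=x_i^\top\beta,\ i\in S_k, \tag{1}
$$
and sets $S_{k+1}=\{i:|y_i-x_i^\top\beta_k|\le\delta\}\supseteq S_k$. Define
$$
N_k=|S_{k+1}\setminus S_k|,\qquad R=\min\{k:N_k=0\}.
$$
The loop solves problem (1) exactly $R+1$ times. FSA runs it to completion at $\delta=1$ before reducing $\delta$. A lower bound at fixed $\delta$ is therefore a lower bound for the whole algorithm.

We assume that the $x_i$ are independent $N(0,I_p)$ vectors and that $y_i=x_i^\top\beta^*+\epsilon_i$, with $\|\beta^*\|$ bounded. The errors are independent of each other and of the design. Their density $f$ is either Gaussian or has a Lipschitz logarithm, as the Laplace, logistic and Student densities do.

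We take $p=\lceil n^a\rceil$ and $\lambda_2=\lambda p/n$, the scale at which loss and penalty are comparable. The parameters $a,\tau,\delta,\lambda,f$ are fixed.

### 2.2. The Phase Transition

Let $M=n^2/p$. Throughout, $c$ and $C$ denote positive constants and $\ell$ denotes a constant power of $\log n$. All three may change from line to line. We write $A\approx B$ for $B/\ell\le A\le\ell B$. "With high probability" means with probability tending to one.

The first theorem describes the early rounds and settles the case $p\gg n^2$.

**Theorem 2.1.** *Let $a>3/2$ and $e_k=2-a+2^{-k}(a-1)$. For each fixed $k$ with $e_k>0$, we have $N_k\approx n^{e_k}$ with high probability. If $a>2$ and no $e_k$ is zero, then with high probability*
$$
R=\Big\lceil\log_2\frac{a-1}{a-2}\Big\rceil .
$$
*If $a=2$, then $R\to\infty$ in probability, and $R\le\ell$ with high probability.*

One more round is thus needed each time $a$ falls below one of $3,\frac73,\frac{15}7,\dots$. Our main result concerns the other side of the accumulation point.

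**Theorem 2.2.** *Let $3/2<a<2$. With high probability,*
$$
R\approx n/\sqrt p ,
$$
*and, simultaneously for all $v\in[\sqrt M,M]$,*
$$
\#\{k:|S_R\setminus S_k|\ge v\}\approx M/v .
$$

## 3. Brownian Cascades

We now isolate the mechanism behind Theorem 2.2. Let $\phi_u$ be the $N(0,u)$ density. Take positive integers $N_0,\dots,N_{R-1}$, and put $N_R=0$ and $t_k=N_0+\dots+N_{k-1}$. Let $\rho$ be a bounded nondecreasing function that vanishes on $(-\infty,0)$, and define
$$
\rho_0=\rho,\qquad \rho_k=\phi_{N_{k-1}}*(\rho_{k-1}1_{[0,\infty)}),\qquad m_k=\int_{-\infty}^0\rho_k . \tag{2}
$$
This describes Brownian particles with initial density $\rho$, inspected at the times $t_k$ and removed when found below zero. The mass removed at time $t_k$ is $m_k$.

For $L\ge1$, call $(\rho,(N_k))$ an *$L$-cascade* if, for all $1\le j\le k\le R$,
$$
\Big|\sum_{l=j}^km_l-\nu\Big|\le L(\sqrt w+\sqrt\nu)+\frac{\nu}{10\sqrt w},
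\qquad \nu=\sum_{l=j}^kN_l,\quad w=t_k-t_{j-1}. \tag{3}
$$
Up to noise, the next inspection interval equals the mass just removed.

**Proposition 3.1.** *Let $3/2<a<2$. There is a fixed $q$ such that, with high probability, the counts $N_q,\dots,N_R$ of the pinning loop form an $L$-cascade with some $\rho$, where*
$$
L\le\ell,\qquad c\sqrt M\le\rho(0)\le\sup\rho\le\ell\sqrt M,\qquad N_q\ge n^cM .
$$

The lifetime of a cascade is a deterministic question.

**Theorem 3.2.** *Consider an $L$-cascade with $L\le\ell$, $t_R\le n$, $M\ge n^c$, $N_0\ge n^cM$ and $c\sqrt M\le\rho(0)\le\sup\rho\le\ell\sqrt M$. For large $n$ and all $v\in[\sqrt M,M]$,*
$$
\#\{k:t_R-t_k\ge v\}\approx M/v .
$$

These two results give the second claim of Theorem 2.2. The first follows by taking $v=\sqrt M$, because at most $\sqrt M$ further rounds are possible once fewer than $\sqrt M$ observations remain.

The exponent has a short heuristic explanation. Mass is removed at unit rate, so the density at the origin at time $t$ is roughly $\rho(0)/2-\sqrt{2t/\pi}$. When time $v$ remains, this is of order $v/\sqrt M$. A step of variance $N_k$ then removes mass of order $\sqrt{N_k}\,v/\sqrt M$. Equating this with $N_k$ gives $N_k\asymp v^2/M$, and hence $v\asymp M/k$.

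## 4. Conclusion and Discussion

We have determined the number of rounds in the inner loop of FSA and located a transition at $p=n^2$. Below it, a design with nearly orthogonal rows already forces polynomially many refits.

The results concern the loop as specified mathematically, with exact solutions of (1), and make no claim about software timings. They cover isotropic Gaussian features and the ridge penalty without an intercept. We expect $R\approx n/\sqrt p$ to persist for $1<a\le3/2$, but our reduction does not reach that range. The intercept, the $\ell_1$ penalty and the hinge loss also remain open.

## References

Bach, E., Disser, Y., Huiberts, S., and Mosis, N. An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648, 2025.

Celentano, M., Cheng, C., Pananjady, A., and Verchand, K. A. State evolution beyond first-order methods I. Preprint, 2025.

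Chen, C. A finite smoothing algorithm for quantile regression. *J. Comput. Graph. Statist.*, 16:136–164, 2007.

Cui, H. and Lu, Y. M. Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031, 2026.

Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

Hébraud, P. and Lequeux, F. Mode-coupling theory for the pasty rheology of soft glassy materials. *Phys. Rev. Lett.*, 81:2934, 1998.

Khudiakova, K. A., Maas, J., and Pedrotti, F. $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model. arXiv:2402.04151, 2024.

Madsen, K. and Nielsen, H. B. A finite smoothing algorithm for linear $\ell_1$ estimation. *SIAM J. Optim.*, 3:223–235, 1993.

Müller, M. and Wyart, M. Marginal stability in structural, spin, and electron glasses. *Annu. Rev. Condens. Matter Phys.*, 6:177–200, 2015.

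Papadopoulos, I. P. A. and Hintermüller, M. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.

Tang, Q., Gu, Y., and Wang, B. fastkqr: A fast algorithm for kernel quantile regression. *J. Comput. Graph. Statist.*, 35:395–405, 2026.

Tang, Q., Zhang, Y., and Wang, B. Finite smoothing algorithm for high-dimensional support vector machines and quantile regression. *ICML*, PMLR 235:47865–47884, 2024.

## A. Technical Proofs

Bounds on random quantities in this appendix hold with high probability. By rotation, assume that $\beta^*$ is a multiple of the first basis vector $\mathbf e$. If $f$ is Gaussian, continue $\log f$ linearly outside $[-\log n,\log n]$ and renormalize. This changes the law of the sample by $o(1)$ in total variation. We may therefore assume that $\log f$ is $\ell$-Lipschitz.

Put
$$
\eta=\sqrt{n/p},\qquad \varepsilon=\tfrac14\min(a-\tfrac32,\tfrac12),\qquad T_0=n\eta+1,\qquad T_1=n^\varepsilon T_0 .
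$$
Since $a>3/2$, each of $T_1/n$, $T_1/\sqrt p$ and $n^\varepsilon\eta^2\sqrt n$ is at most $n^{-c}$. Let $K$ be the first $k$ with $N_k=0$ or $|S_{k+1}\setminus S_1|>T_1$. We will show that $K=R$.

### A.1. Displacement of the Residuals

Let $Z$ have rows $z_i=x_i/\sqrt p$, and put $J=ZZ^\top-I_n$ and $b_k=\sqrt p\,\beta_k$. Let $r(h)$ solve $r+H'_{\delta,\tau}(r)/\lambda=h$, and let $\psi(h)=h-r(h)$. Both functions are 1-Lipschitz.

We have $|r(h)|\le\delta$ exactly on
$$
I=[\alpha_-,\alpha_+],\qquad \alpha_-=-\delta+(\tau-1)/\lambda,\quad \alpha_+=\delta+\tau/\lambda .
$$
On each side of $I$, the function $\psi$ is a nonzero constant. The KKT conditions of (1) read
$$
b_k=Z^\top u_k,\qquad h_k=y-Ju_k,\qquad u_k=\psi(h_k)+r(h_k)1_{S_k}, \tag{4}
$$
with functions applied coordinatewise. An unpinned index $i$ has residual $r(h_{k,i})$. For $i\notin S_1$, let $\sigma_i=\pm1$ be the sign of its residual in round 0.

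We use three properties of the data.

* **(E1)** $\|J\|,\|Z\mathbf e\|\le C\eta$, $\max_i|x_{i1}|\le\ell$, and $\|J_{AA}\|\le\ell\sqrt{|A|/p}$ for every index set $A$.
* **(E2)** $\|J\varphi(y)\|_\infty\le\ell\eta$ for $\varphi\in\{\psi,\ r1_I,\ \psi1_{I^c}\}$.
* **(E3)** At most $\ell T_0$ responses lie within twice the bound in (E2) of $\alpha_\pm$. At least $cn$ indices have $\delta/2\le|r(y_i)|\le\delta$. At least $cn$ have $y_i\notin I$ and $|x_{i1}|\le1$.

For (E1), the singular values of an $m\times p$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). Take a union bound over $A$. For (E2), the first column of $Z$ contributes at most $\ell n/p$. The other columns are independent of $y$, so Gaussian tail bounds apply. Property (E3) is a binomial estimate.

**Lemma A.1.** *The set $S_1$ differs from $\{i:y_i\in I\}$ in at most $\ell T_0$ indices, and $\|Ju_k\|_\infty\le n^{-c}$ for $k\le K$. For $0\le j<k\le K$, put $w=|S_k\setminus S_j|$ and $v=r(h_j)1_{S_k\setminus S_j}$. Then*
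$$
\|v\|_\infty\le2\delta,\qquad \|v\|\asymp\sqrt w,\qquad \|u_k-u_j-v\|\le C\eta\sqrt w. \tag{5}
$$
*If $j\ge1$, then also, for $i\in S_k\setminus S_j$,*
$$
\|h_k-h_j\|_\infty\le\ell w/\sqrt p+C\eta^2\sqrt w,\qquad |v_i-\sigma_i\delta|\le\max_{j-1\le l<k}\|h_l-h_j\|_\infty. \tag{6}
$$

*Proof.* The map $h\mapsto\psi(h)+r(h)1_{S_k}$ is 1-Lipschitz. It sends $h_k$ to $u_k$ and $h_j$ to $u_j+v$. Thus $\|u_k-u_j-v\|\le\|J\|\|u_k-u_j\|$, which gives
$$
\|u_k-u_j-v\|\le C\eta\|v\|,\qquad \|h_k-h_j+Jv\|\le C\eta^2\|v\|. \tag{7}
$$
Similarly $\|Ju_0-J\psi(y)\|\le C\eta^2\sqrt n$, so (E2) bounds $\|Ju_0\|_\infty$. At most $C\eta^2n$ coordinates of this difference exceed $\eta$. With (E3), this proves the claim about $S_1$.

For $(j,k)=(0,1)$, the vector $v$ is the sum of $(r1_I)(y)$, a vector of norm at most $C\eta\sqrt n$, and a bounded vector with at most $\ell T_0$ nonzero entries. Hence $\|v\|\asymp\sqrt n$ and
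$$
\|Jv\|_\infty\le\ell(\eta+\eta^2\sqrt n+T_0/\sqrt p)\le n^{-c}.
$$
By (7), this bounds $\|Ju_1\|_\infty$.

Now let $k\ge2$, and suppose that $\|Ju_l\|_\infty\le\delta/4$ for $l<k$. Each $i\in S_k\setminus S_j$ has $h_{l,i}\in I$ for some $l\in[j,k)$, so $|v_i|\le2\delta$. Then (7) and $|J_{ii'}|\le\ell/\sqrt p$ give the first bound in (6). Taking $j=1$ and $w\le T_1$ gives $\|Ju_k\|_\infty\le n^{-c}$ uniformly in $k$, which closes the induction.

For $j\ge1$, the endpoint $\alpha_{\sigma_i}$ lies between $h_{j-1,i}$ and $h_{l,i}$, and $r(\alpha_{\sigma_i})=\sigma_i\delta$. This gives the second bound in (6), and hence $\|v\|\asymp\sqrt w$. ∎

### A.2. Randomness of the Responses

For $i\notin S_1$, put
$$
Y_i=\sigma_i(y_i-\alpha_{\sigma_i}),\qquad \xi_{i,k}=\sigma_i(Ju_k)_i,\qquad \xi^*_{i,k}=\max_{l\le k}\xi_{i,l}.
$$
Call $i$ *live* after round $k$ if $Y_i>\xi^*_{i,k}$. This means that its residual has stayed outside the band on its initial side. By Lemma A.1, no residual jumps across the band up to round $K$. So for $k\le K$, the live set is the complement of $S_{k+1}$.

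We use the following *linearization principle*. Fix a set $U$ and signs on it. Run the loop with the loss of each $i\in U$ replaced by the corresponding linear branch, never pinning these indices. The set $U$ is live with these signs after round $k$ of the true run if and only if it is so in the linearized run. In that case the two runs agree through round $k$, by the KKT conditions and strict convexity. The linearized run does not depend on $y_U$.

Let $\Lambda_i(s)=-\log P(\sigma(y_i-\alpha_\sigma)>s\mid Z)$, evaluated at $\sigma=\sigma_i$. Since $\log f$ is $\ell$-Lipschitz, $\Lambda_i'\le\ell$ and $\log\Lambda_i'$ is $\ell$-Lipschitz. If $|x_{i1}|\le1$, then $\Lambda_i'\ge c$ on $[-1,1]$. Define the *exposure* in round $k\ge1$ by
$$
E_k=\sum_{i\notin S_1}\big[\Lambda_i(Y_i\wedge\xi^*_{i,k})-\Lambda_i(Y_i\wedge\xi^*_{i,k-1})\big].
$$

**Lemma A.2.** *For all $1\le j\le k\le K$, with $\nu=N_j+\dots+N_k$ and $E=E_j+\dots+E_k$, we have $|\nu-E|\le\ell(\sqrt\nu+1)$. For fixed $k$, $P(k\le K,\ N_k\ge1,\ E_k\le n^{-c})\to0$.*

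*Proof.* Let the history at a round consist of $Z$, the live set, its signs, and all other responses. By the linearization principle, given the history at round $j-1$, the variables $\Lambda_i(Y_i)-\Lambda_i(\xi^*_{i,j-1})$ of the live indices are independent standard exponentials.

Change their rate to $e^\theta$. By the same principle, the likelihood ratio of the history at round $k$ is
$$
\exp\big(\theta\nu'-(e^\theta-1)E\big),
$$
where $\nu'$ counts the indices that cease to be live in rounds $j,\dots,k$. This ratio has mean one. On the event of Lemma A.1, $\nu'=\nu$ whenever $k\le K$.

Apply Markov's inequality with a union bound over $j,k\le n$ and $\theta=\pm2^{-s}$, $1\le s\le\log_2n$. We obtain $|\nu-E|\le|\theta|E+C\log n/|\theta|$, and optimizing in $\theta$ gives the first claim. For the second, take $j=k$ and $e^\theta=n^c$. ∎

By (5), $E_k\le\ell\|h_k-h_{k-1}\|_1\le\ell\sqrt n\,\eta\sqrt{N_{k-1}}$. Therefore, for $1\le k\le K$,
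$$
E_k\le\ell\sqrt{MN_{k-1}},\qquad N_k\le\ell\big(\sqrt{MN_{k-1}}+1\big)\le\ell T_0. \tag{8}
$$

### A.3. Randomness of the Design

We next condition on the entire run and show that the surviving rows remain nearly Gaussian.

Let $U$ be the live set after round $K$, and let $\bar u=u_01_U$. By Lemma A.1 and (8), $U$ differs from $\{i:y_i\notin I\}$ in at most $\ell T_1$ indices. In particular $|U|\ge cn$. Let $\Pi$ be the projection of $\mathbb R^U$ orthogonal to $\bar u$, and let $\tilde z_i$ be the rows of $\tilde Z=\sqrt p\,\Pi Z_U$. Since $(Ju_k)_U=Z_Ub_k-\bar u$ for $k\le K$,
$$
\sqrt p\,\xi_{i,k}=\sigma_i\tilde z_i^\top b_k+\frac{\sqrt p\,|\bar u_i|}{\|\bar u\|^2}\,\bar u^\top Ju_k,\qquad i\in U. \tag{9}
$$

Let $\mathcal H$ be the $\sigma$-field generated by $U$, $\sigma_U$, $Z\mathbf e$, $Z^\top\bar u$ and the data outside $U$. The linearized run uses the rows in $U$ only through $Z^\top\bar u$. Hence $K$, $b_0,\dots,b_K$ and $S_1,\dots,S_{K+1}$ are $\mathcal H$-measurable.

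**Lemma A.3.** *Let $B\ni\mathbf e$ be an $\mathcal H$-measurable subspace of bounded dimension, with projection $P_B$. On an enlarged space there are independent standard Gaussian vectors $\gamma_i$, independent of $(\mathcal H,Z_UP_B)$, with the following property. For any $\mathcal H$-measurable family of at most $n^3$ vectors $d$, with high probability,*
$$
|\tilde z_i^\top d-\gamma_i^\top d|\le\ell\big(\|P_Bd\|+(\eta+n^{-1/2})\|d\|\big)\quad\text{for all }i\in U\text{ and all }d.
$$

*Proof.* We work on the $\mathcal H$-measurable event that $|U|\ge cn$, $\max_k\|b_k\|\le C\sqrt n$ and $\max_i|x_{i1}|\le\ell$.

For a fixed set $U$ and fixed signs, $\tilde Z$ is independent of $Z^\top\bar u$. Apply the linearization principle and integrate out $y_U$. Given $(\mathcal H,Z_UP_B)$, the matrix $\tilde ZP_B^\perp$ then has the law of $\Pi\Gamma P_B^\perp$, where $\Gamma$ has density proportional to $e^{-V}$ with respect to the standard Gaussian law, and
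$$
V=\sum_{i\in U}\Lambda_i\Big(\max_{k\le K}\sigma_i(z_i^\top b_k-\bar u_i)\Big).
$$
Because $|\bar u_i|\asymp1$, multiplication by $\Pi$ increases the largest row norm of a matrix by at most a constant factor. Thus every row of $\nabla_\Gamma V$ has norm at most $\ell\max_k\|b_k\|/\sqrt p\le\ell\eta$.

We use a Langevin coupling, as in Khudiakova et al. (2024). For smooth $V$, the stationary solution of $d\Gamma_s=-(\Gamma_s+\nabla V(\Gamma_s))ds+\sqrt2\,d\mathbf W_s$ has the law of $\Gamma$, and
$$
\Gamma_0=\sqrt2\int_{-\infty}^0e^s\,d\mathbf W_s-\int_{-\infty}^0e^s\nabla V(\Gamma_s)\,ds .
$$
So $\Gamma=G-\Delta$, where $G$ is standard Gaussian and the rows of $\Delta$ have norm at most $\ell\eta$. Mollification and a weak limit extend this to our Lipschitz $V$.

Let $\gamma_i$ be the rows of $G$. Then
$$
\tilde Zd-Gd=(\tilde Z-G)P_Bd-(I-\Pi)GP_B^\perp d-\Pi\Delta P_B^\perp d .
$$
The last two terms have entries at most $\ell n^{-1/2}\|d\|$ and $\ell\eta\|d\|$. The first has entries at most $\ell\|P_Bd\|$, provided that $\max_i\|P_B\tilde z_i\|\le\ell$. For $B=\operatorname{span}(\mathbf e)$, this follows from (E1). For general $B$, apply that case to an orthonormal basis of $B$. ∎

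By (5), the last term of (9) changes by at most $C|S_k\setminus S_j|^{1/2}$ between rounds $j$ and $k$. At $k=0$ it is at most $C\sqrt n$. Lemma A.3 therefore gives, for $i\in U$ and $j<k\le K$,
$$
\max_{l\le K}|\xi_{i,l}|\le\ell\eta,\qquad |\xi_{i,k}-\xi_{i,j}|\le\ell\sqrt{|S_k\setminus S_j|/p}. \tag{10}
$$

### A.4. Proof of Theorem 2.1

*The stopping index equals $R$.* Fix $1\le j\le K$ and let $w=|S_{K+1}\setminus S_j|$. Use (10) on $U$, and use (6) on the at most $\ell T_1$ other indices outside $S_1$. This gives
$$
E_{j+1}+\dots+E_K\le\ell\sqrt{Mw}+\ell T_1\big(w/\sqrt p+\eta^2\sqrt w\big)\le\ell\sqrt{Mw}+n^{-c}w .
$$
Lemma A.2 now yields
$$
|S_{K+1}\setminus S_j|\le2N_j+\ell(M+1). \tag{11}
$$
For $j=1$ the right side is at most $\ell T_0<T_1$. Hence $K=R$.

*A lower bound on the exposure.* Fix $k\ge1$, work on the event $k\le R$, and let $d_l=b_l-b_{l-1}$. The vectors $v$ in (5) for different single rounds have disjoint supports. So $\|d_l\|\asymp\sqrt{N_{l-1}}$, and after normalization the vectors $\mathbf e,d_1,\dots,d_k$ have Gram matrix $I+O(\eta)$.

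By (9) and Lemma A.3 with $B=\operatorname{span}(\mathbf e)$,
$$
\sqrt p\,(\xi_{i,l}-\xi_{i,l-1})\ge\sigma_i\gamma_i^\top d_l-C\|d_l\| .
$$
Given $\mathcal H$, each $i\in U$ independently has probability at least $c_k>0$ that the right side exceeds $\|d_l\|$ for every $l\le k$. By (E3),
$$
\text{at least }c_kn\text{ indices }i\in U\text{ have }|x_{i1}|\le1\text{ and }\xi_{i,l}-\xi_{i,l-1}\ge c\sqrt{N_{l-1}/p}\text{ for all }l\le k. \tag{12}
$$
Thus $E_k\ge c_k\sqrt{MN_{k-1}}$. Together with (8), this gives $E_k\approx\sqrt{MN_{k-1}}$.

*Conclusion.* We have $N_0\asymp n$ and $e_k=(2-a+e_{k-1})/2$. By induction and Lemma A.2, $N_k\approx n^{e_k}$ as long as $e_k>0$. If $e_{k-1}>0>e_k$, then $E_k\le n^{-c}$, so $N_k=0$. For $a>2$, the first negative $e_k$ has $k=\lceil\log_2\frac{a-1}{a-2}\rceil$.

For $a=2$, every $e_k$ is positive, so $R\to\infty$. In this case (8) gives $N_j\le\ell$ for some $j=O(\log\log n)$, and (11) gives $R\le\ell$. ∎

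### A.5. Proof of Proposition 3.1

Let $T=n^\varepsilon M$. By Theorem 2.1 and (11), there is a fixed $q\ge2$ with $|S_R\setminus S_{q-1}|\le T$ and $N_q\ge n^cM$. Since $n^{3/2}/p\le n^{-4\varepsilon}$,
$$
\eta\sqrt T,\quad T/\sqrt n,\quad T^{3/2}/\sqrt p,\quad \sqrt T\,T_1/n\ \le\ n^{-c}. \tag{13}
$$

*The fields are Brownian up to a small error.* Let $S=S_R$ and $O=(Z_SZ_S^\top)^{-1/2}Z_S$. This matrix is $\mathcal H$-measurable, has orthonormal rows, and satisfies $\|O-Z_S\|\le C\eta$. For $k\ge q$, put
$$
t_k=|S_k\setminus S_q|,\qquad \bar d_k=O^\top(\sigma1_{S_k\setminus S_q}).
$$
Then $\bar d_j^\top\bar d_k=t_{j\wedge k}$. By (5), (6) and (13),
$$
\|b_k-b_q-\delta\bar d_k\|\le\ell\big(\eta\sqrt T+T^{3/2}/\sqrt p+\eta^2T\big)\le n^{-c}.
$$

Take $B=\operatorname{span}(\mathbf e,d_1,\dots,d_q)$. Its normalized spanning vectors have Gram matrix $I+O(\eta)$, and their inner products with $\bar d_k$ are $O(\eta\sqrt T)$. Hence $\|P_B(b_k-b_q)\|\le n^{-c}$.

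The vector $\bar u-(\psi1_{I^c})(y)$ is bounded and has at most $\ell T_1$ nonzero entries. So (5), (E1) and (E2) give
$$
\frac{\sqrt p}n|\bar u^\top J(u_k-u_q)|\le\ell\big(\eta\sqrt T+T/\sqrt n+\sqrt T\,T_1/n\big)\le n^{-c}.
$$
Apply Lemma A.3 with this $B$, and set $W_i(t_k)=\sigma_i\gamma_i^\top\bar d_k$. By (9),
$$
\sqrt p\,(\xi_{i,k}-\xi_{i,q})/\delta=W_i(t_k)+O(n^{-c}),\qquad i\in U,\ q\le k\le R. \tag{14}
$$
Given $\mathcal G=\sigma(\mathcal H,Z_UP_B)$, the $W_i$ are independent Brownian motions sampled at the times $t_k$.

*The initial density.* Define the $\mathcal G$-measurable quantities
$$
D_i=\frac{\sqrt p}\delta(\xi^*_{i,q}-\xi_{i,q}),\qquad \omega_i=\frac{\delta\Lambda_i'(0)}{\sqrt p},\qquad \rho(x)=\sum_{i\in U}\omega_i1\{D_i\le x\}.
$$
Then $\sup\rho\le\ell\sqrt M$, and (12) with $k=q$ gives $\rho(0)\ge c\sqrt M$. Let $m_k$, for $k>q$, be the masses in (2) started at round $q$.

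Fix $q<j\le k\le R$, and put $w=t_k-t_{j-1}$ and
$$
\Theta_i=\max_{j\le l\le k}W_i(t_l)-\max\Big(D_i,\max_{q\le l<j}W_i(t_l)\Big).
$$
Integrating over the starting point of a particle gives
$$
m:=m_j+\dots+m_k=\sum_{i\in U}\omega_i\,\mathbb E[(\Theta_i)_+\mid\mathcal G].
$$

*Comparison with the exposure.* Indices outside $U$ contribute at most $\ell T(w/\sqrt p+\eta^2\sqrt w)\le\sqrt w$ to $E_j+\dots+E_k$. By (10) and (14), the contribution of $i\in U$ lies between the two values
$$
(1\pm\ell\eta)\,\omega_i(\Theta_i\pm s)_+,\qquad s=n^{-c}.
$$
Given $\mathcal G$, the variables $\omega_i(\Theta_i\pm s)_+$ are independent across $i$, with sub-Gaussian norm at most $\ell\sqrt{w/p}$. Their sums are therefore within $\ell\eta\sqrt w$ of their means, simultaneously for all $j,k$.

It remains to remove $s$. Condition on $W_i$ up to time $t_{j-1}$. Then $\Theta_i$ is a discrete maximum of a Brownian motion run for time $w$, minus a number $z\sqrt w\ge0$. With $g$ standard normal and $\bar\Phi$ its tail, the reflection principle gives
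$$
\mathbb E[(\Theta_i+s)_+-(\Theta_i-s)_+]\le4s\bar\Phi(z-s),\qquad \mathbb E(\Theta_i)_+\ge\sqrt w\,\mathbb E(g-z)_+ .
$$
For $z\le\log n$ we have $\bar\Phi(z-s)\le\ell\,\mathbb E(g-z)_+$. For larger $z$, $\bar\Phi(z-s)$ is smaller than any power of $1/n$. Since also $\ell\eta\le n^{-c}/\sqrt w$ by (13), we obtain
$$
|E_j+\dots+E_k-m|\le\ell\sqrt w+n^{-c}m/\sqrt w .
$$
Combining this with Lemma A.2 and $m\le\nu+|\nu-m|$ proves (3). ∎

## B. Iteration Complexity of Brownian Cascades

This appendix proves Theorem 3.2. It is deterministic and uses only the notation of Section 3. Put $\bar\rho=\sup\rho$ and $A_k=\rho_k(0)$. Let $\mu_k(do)=\rho_k(-o)\,do$, for $o>0$, be the measure of overshoots in round $k$. Its mass is $m_k$.

### B.1. One-Round Estimates

Each $\rho_k$ is nondecreasing and bounded by $\bar\rho$, and
$$
\rho_k(-o)=\int_0^\infty\rho_{k-1}(x)\phi_{N_{k-1}}(x+o)\,dx .
$$
It follows that $\rho_k(-o)e^{o^2/(2N_{k-1})}$ is nonincreasing in $o$. Comparison with the half-normal law gives the first two bounds below:
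$$
m_k\le A_k\sqrt{\pi N_{k-1}/2},\qquad \int o^2d\mu_k\le m_kN_{k-1},\qquad A_k\le\frac{\ell m_k}{\sqrt{N_{k-1}}}+1. \tag{15}
$$
The third follows from $\phi_1(z)\le(1+z)\bar\Phi(z)$, after discarding $z=x/\sqrt{N_{k-1}}>\log n$. Monotonicity of $\rho_k$ gives
$$
\rho_{k+1}(-o)\ge A_k\bar\Phi(o/\sqrt{N_k}),\qquad A_{k+1}\ge A_k/2,\qquad m_{k+1}\ge A_k\sqrt{N_k/(2\pi)}. \tag{16}
$$
For a single round, (3) implies
$$
|m_k-N_k|\le N_k/2+L\sqrt{N_{k-1}}+L^2. \tag{17}
$$

Call $k$ *regular* if $N_{k-1}\le\max(400N_k,C_0L^2)$, where $C_0$ is a large constant. If $k<R$ is regular, so is $k+1$. Indeed, suppose $N_k>C_0L^2$. Then (17) gives $m_k\ge0.4N_k$. By (15) and (16),
$$
m_{k+1}\ge\pi^{-1}m_k\sqrt{N_k/N_{k-1}}\ge N_k/160 .
$$
A second use of (17) gives $N_{k+1}\ge N_k/400$.

We now discard a short initial phase. The mass removed in a time interval of length $w$ is at most $\bar\rho\sqrt w$. So (3) gives
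$$
N_{k+1}\le\ell\sqrt{MN_k},\qquad t_R-t_k\le2N_k+\ell M .
$$
For $k=O(\log\log n)$, (16) and (17) give $N_{k+1}\ge c2^{-k}\sqrt{MN_k}$, and hence $N_k\ge c4^{-k}M$.

Let $\ell_0$ be a sufficiently large power of $\log n$, and let $k_1$ be the first index with $N_{k_1+1}<\ell_0M$. The two recursions show that $k_1=O(\log\log n)$ and $\ell_0M\le N_{k_1}\le\ell M$. A regular index occurs within $O(\log\log n)$ further rounds, because repeated decay by a factor 400 would contradict $N_k\ge c4^{-k}M$.

A tail of a cascade is again a cascade. After removing the first $k_1$ rounds, we may therefore assume
$$
\max(M,100\bar\rho^2)\le N_0\le t_R\le\ell M,\qquad\text{every }1\le k\le R\text{ is regular or has }N_k\ge M/\ell . \tag{18}
$$
In particular, $N_{k-1}\le\ell N_k$ for $1\le k<R$, and $N_{R-1},m_R,A_R\le\ell$.

### B.2. The Density near the Origin

Call $K\in[1,R]$ *tame* if $N_K\le2N_{K-1}$. The index $R$ is tame. For a tame $K$, put
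$$
t=t_K,\qquad v_k=t_K-t_k,\qquad F(h)=\int\rho_K\phi_h,\qquad \zeta_h(v)=\min(v^{-3/2},hv^{-5/2}).
$$

**Lemma B.1.** *For $0<h\le n$,*
$$
F(h)\le A_K+\ell+\sqrt{2h/\pi}-ch/\sqrt{t+h}. \tag{19}
$$
*If $K=R$, then also*
$$
F(h)\ge\sqrt{2h/\pi}-\ell-\frac{Ch}{\sqrt M}-C\mathcal D(h),\qquad \mathcal D(h)=\sum_{k=1}^{R-1}(m_k+N_{k-1})N_{k-1}\zeta_h(v_k). \tag{20}
$$

*Proof.* Iterating (2) gives
$$
\rho_K=\phi_t*\rho-\sum_{k=1}^{K-1}\phi_{v_k}*(\rho_k1_{(-\infty,0)}). \tag{21}
$$
Consequently
$$
F(h)-A_K=\int\rho\,(\phi_{t+h}-\phi_t)+\sum_{k=1}^{K-1}\int(\phi_{v_k}-\phi_{v_k+h})\,d\mu_k .
$$
Let $\kappa(u)=\phi_u(0)$ and $\chi(v)=\kappa(v)-\kappa(v+h)$. Since $\|\partial_u\phi_u\|_1\le1/u$ and $\bar\rho\le\sqrt t/10$, the first term has absolute value at most $\frac12\int_t^{t+h}\kappa$.

The function $u\mapsto\kappa(u)-\phi_u(o)$ is decreasing, with derivative $O(o^2u^{-5/2})$. Thus
$$
0\le\chi(v)-(\phi_v-\phi_{v+h})(o)\le Co^2\zeta_h(v). \tag{22}
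$$

Subtract (3) for the windows $[j,K]$ and $[K,K]$. Tameness and (18) give
$$
|m_j+\dots+m_{K-1}-v_j|\le8L\sqrt{v_{j-1}}\le\ell\sqrt{v_j},\qquad 1\le j<K.
$$
Let $\underline v$ be the largest of $v_1,\dots,v_K$ not exceeding $v$. We have $0\le-\chi'\le C\zeta_h$ and $\int_0^\infty v|\chi'(v)|\,dv=\sqrt{2h/\pi}$. Also $\int_1^\infty\sqrt v\,\zeta_h(v)\,dv\le\ell$. Summation by parts yields
$$
\sum_{k=1}^{K-1}m_k\chi(v_k)=\sqrt{2h/\pi}-\int_0^\infty(v-\underline v)|\chi'(v)|\,dv+O(\ell).
$$
The last integral is at least $\int_t^\infty(v-t)|\chi'(v)|\,dv=\int_t^{t+h}\kappa$. This proves (19).

For (20), we bound that integral from above. The range $v\ge t$ contributes at most $Ch/\sqrt t$. The range $v<v_{R-1}$ contributes at most $C\sqrt{N_{R-1}}\le\ell$. Each remaining interval $[v_k,v_{k-1})$ contributes at most $CN_{k-1}^2\zeta_h(v_k)$. Finally, integrate (22) using (15). ∎

### B.3. The Upper Bound

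Let $K<R$ be tame, and let $h=t_R-t_K$. Continuous inspection would remove more mass than discrete inspection. Also $\bar\Phi(|x|/\sqrt h)=\int_0^h\phi_u(x)\kappa(h-u)\,du$, as Laplace transforms show. By the reflection principle and (19),
$$
\sum_{k>K}m_k\le2\int_0^hF(u)\kappa(h-u)\,du\le h+C(A_K+\ell)\sqrt h-\frac{ch^{3/2}}{\sqrt{t_R}} .
$$
By (3), the left side is at least $h-N_K-\ell\sqrt h$, so the leading terms cancel.

Tameness gives $N_K\le\sqrt{2N_{K-1}h}$. With (15) and (17), it also gives $A_K\le\ell\sqrt{N_{K-1}}$. Therefore $h\le\ell\sqrt{MN_{K-1}}$.

Write $V_k=t_R-t_k$. Then $V_{K-1}^2\le\ell MN_{K-1}$, and so
$$
\frac1{V_K}-\frac1{V_{K-1}}\ge\frac1{\ell M}\qquad\text{for every tame }K<R.
$$
Any $\lceil\log_2n\rceil$ consecutive indices contain a tame one. Summing gives $k\le\ell M/V_k$ for all $k<R$, which is the upper bound.

### B.4. The Lower Bound

Now take $K=R$. We evaluate the final density with an even test function and with an odd one. The odd evaluation is sensitive to overshoots at first order, and the even evaluation only at second order. Their agreement forces the steps to be small.

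For $1\le k<R$, put $\epsilon_k=\sqrt{N_k/v_k}\le1$, and define
$$
Q(h)=\sqrt{\frac\pi{2h}}\int_0^\infty\rho_R\phi_h,\qquad \mathcal Y(h)=\sum_k\epsilon_k^4\min\Big(\frac{v_k}h,\frac h{v_k}\Big)^{1/2},\qquad \mathcal E(h)=\ell\big(h^{-1/2}+\sqrt{h/M}\big).
$$
Comparison with an integral gives
$$
\sum_{k:\,v_k\ge h}N_kv_k^{-3/2}\le3h^{-1/2}. \tag{23}
$$

*The even evaluation.* For regular $k<R$, (17) gives $(m_k+N_{k-1})N_{k-1}\le CN_k^2+\ell N_k$. By (18), there are at most $\ell$ irregular indices, and each contributes at most $\ell h/\sqrt M$ to $\mathcal D(h)$. With (23), this gives
$$
h^{-1/2}\mathcal D(h)\le C\mathcal Y(h)+\mathcal E(h). \tag{24}
$$
The negative half-line contributes at most $A_R\le\ell$ to $F(h)$. Lemma B.1 therefore yields
$$
1-C\mathcal Y(h)-\mathcal E(h)\le Q(h)\le1+\mathcal E(h). \tag{25}
$$

*The odd evaluation.* Let $g_u(x)=x\phi_u(x)/u$. The first-passage identity $\operatorname{sgn}(x)\phi_h(x)=\int_0^hg_u(x)\kappa(h-u)\,du$ gives
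$$
\mathcal K_h(v,\cdot):=\sqrt{\frac\pi{2h}}\;\phi_v*(\operatorname{sgn}\cdot\,\phi_h)=\int_0^1g_{v+\theta h}\,\frac{d\theta}{2\sqrt{1-\theta}} .
$$
Test $\rho_R1_{[0,\infty)}$ against $\operatorname{sgn}\cdot\,\phi_h$ and use (21). We obtain
$$
Q(h)=\int\rho(x)\mathcal K_h(t_R,x)\,dx+\sum_{k=1}^R\int\mathcal K_h(v_k,o)\,\mu_k(do). \tag{26}
$$

Let $0<h_1\le h_2\le M$ and $o\ge0$. The two expressions for $\mathcal K_h$, together with $\partial_ug_u(o)=g_u(o)(o^2/u-3)/(2u)$, give the following facts.

1. We have $0\le\mathcal K_h(v,o)\le1/(2h)$ and $|\partial_h\mathcal K_h(v,o)|\le C/v^2$. Hence $\mathcal K_{h_1}-\mathcal K_{h_2}\ge-C\min(1/h_2,h_2/v^2)$.
2. If $o^2\le v$, then $\mathcal K_{h_1}\ge\mathcal K_{h_2}$. If also $h_1\le v\le h_2/2$, then $\mathcal K_{h_1}-\mathcal K_{h_2}\ge\mathcal K_v-\mathcal K_{2v}\ge c\,o\,v^{-3/2}$.
3. The first term of (26) changes by at most $C\bar\rho h_2t_R^{-3/2}\le\mathcal E(h_2)$ between $h_1$ and $h_2$.

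For $k<R$, (15) gives $\mu_k\{o^2>v_k\}\le m_kN_{k-1}/v_k$. By fact 1, these overshoots contribute at least $-Ch_2^{-1/2}\mathcal D(h_2)$ to $Q(h_1)-Q(h_2)$. Round $R$ contributes at least $-\ell/h_2$.

To bound the positive contributions, suppose that $N_k>C_0L^2$ and $v_k<M/\ell$. Then $k$ and $k+1$ are regular. So $A_k\ge c\sqrt{N_k}$ by (15) and (17), and $v_{k+1}\ge v_k/401\ge N_k/401$. By (16),
$$
v_{k+1}^{-3/2}\int_{o^2\le v_{k+1}}o\,\mu_{k+1}(do)\ge c\,\epsilon_k^3 .
$$

Let $1\le h_0\le h\le M/\ell$ and $\Sigma=\sum_{h_0\le v_k\le h}\epsilon_k^3$. By (23), indices with $N_k\le C_0L^2$ contribute at most $\ell h_0^{-1/2}$ to $\Sigma$. Take $h_1=h_0/401$ and $h_2=2h$. Then (24) and (26) give
$$
Q(h_1)\ge c\Sigma-\mathcal E(h_0),\qquad Q(h_1)-Q(h_2)\ge c\Sigma-C\mathcal Y(h)-\mathcal E(h_0)-\mathcal E(h).
$$
Comparison with (25) yields
$$
\sum_{h_0\le v_k\le h}\epsilon_k^3\le C\min\{1,\mathcal Y(h)\}+\ell\big(h_0^{-1/2}+\sqrt{h/M}\big). \tag{27}
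$$
The constant $C$ here carries no logarithmic factor.

*Absorbing the fourth powers.* The last step follows the pattern of Campanato iterations in regularity theory. Put
$$
x_j=\sum_{4^j\le v_k<4^{j+1}}\epsilon_k^3\le4 .
$$
The corresponding sum of $\epsilon_k^4$ is at most $x_j^{4/3}$. Choose integers $j_\pm$ with $2^{j_-}\asymp\ell_*$ and $2^{j_+}\asymp\sqrt M/\ell_*$, where $\ell_*$ is a sufficiently large power of $\log n$. On $\mathcal I=[j_-,j_+]$, define
$$
d(j)=\min(j-j_-,\,j_+-j),\qquad y_j=\sum_{i\in\mathcal I}x_i^{4/3}2^{-|i-j|}.
$$
Scales outside $\mathcal I$ contribute at most $C2^{-d(j)}$ to $\mathcal Y(4^{j+1})$. So (27) gives, for $j_0\le j$ in $\mathcal I$,
$$
\sum_{i\in\mathcal I}x_i\le C,\qquad \sum_{i=j_0}^jx_i\le C\big(2^{j_--j_0}+2^{j-j_+}+y_j\big). \tag{28}
$$

In particular $\sum_jy_j\le C$. For a large constant $D$, some $j\in[j_+-2D,\,j_+-D]$ therefore has $y_j\le C/D$. Applying (28) with this $j$ and $j_0=j_-+D$ shows that $x_i\le C/D$ whenever $d(i)\ge2D$. Taking $j_0=j$ in (28) now gives
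$$
x_j\le C_D2^{-d(j)}+CD^{-1/3}\sum_{i\in\mathcal I}x_i2^{-|i-j|},\qquad j\in\mathcal I .
$$

Let $X=\max_{j\in\mathcal I}2^{7d(j)/8}x_j$. Since $d$ is 1-Lipschitz, $X\le C_D+CD^{-1/3}X$. For $D$ large this gives $X\le C$. It follows that
$$
y_j\le C\sum_{i\in\mathcal I}2^{-7d(i)/6-|i-j|}\le C2^{-d(j)} .
$$
A last use of (28) gives $x_j\le C2^{-d(j)}$.

Let $\sqrt M\le v\le M/\ell$ and $\mathcal A=\{k:v\le v_k\le802v\}$. The bound on $x_j$ gives
$$
\sum_{k\in\mathcal A}\epsilon_k^3\le\ell\sqrt{v/M}.
$$
By regularity, the last $k$ with $v_k\ge2v$ belongs to $\mathcal A$. Hence $\sum_{k\in\mathcal A}N_k\ge v$, and so $\sum_{k\in\mathcal A}\epsilon_k^2\ge1/802$. Hölder's inequality yields
$$
|\mathcal A|\ge\frac{\big(\sum_{\mathcal A}\epsilon_k^2\big)^3}{\big(\sum_{\mathcal A}\epsilon_k^3\big)^2}\ge\frac M{\ell v}.
$$
For $M/\ell\le v\le M$, the index $k=0$ already gives the required bound. This completes the proof of Theorem 3.2. ∎
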